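# The Number of Objective Cuts for Maximum Probabilistic All-or-Nothing Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many objective cuts are needed to solve the maximum probabilistic all-or-nothing path problem by the outer approximation method of Goldberg and Poss. The only nonlinear term in their formulation is the logarithm of the total profit. If $\bar C$ is the largest profit of a path, then $\bar C+1$ cuts suffice. For a tolerance $\epsilon$, $O(1/\sqrt\epsilon)$ cuts suffice when all path profits are within a constant factor of one another. We show that, for every fixed $\eta>0$, both bounds are attained up to a constant factor by acyclic graphs with only $\bar C^{\eta}$ nodes. We also bound the worst case for solving chains of $k$ stages exactly. With $q$ alternatives per stage and $k$ fixed and even, it lies between $\Omega(q^{k/2})$ and $O(q^{k/2}\log^2\bar C)$. With two alternatives per stage it is at least $2^{k/2^{O(\log^*k)}}$. The lower bounds need no complexity assumption and hold for every piecewise-linear overestimate of the logarithm.

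**Keywords:** networks, integer non-linear programming, outer approximation, lower bounds

## 1 Introduction

A series system yields its profit only if all of its components work. Goldberg and Poss (2019) model the design of such a system, and the subcontracting of critical project activities, as the choice of a path that maximizes total profit times success probability. Their model generalizes the subset problem of Goldberg and Rudolf (2017). For directed acyclic graphs (DAGs) they give dynamic programs (DPs), approximation schemes, and a cutting plane method that replaces the logarithm of the total profit by tangent lines. The cutting plane method was generally the fastest in their experiments and, unlike the DP, was insensitive to the size of the profits. They give no bound on its number of cuts. We ask how large this number can be, and whether a better choice of cuts could reduce it.

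The method is a form of outer approximation (Duran and Grossmann, 1986; Westerlund and Pettersson, 1995). The closest lower bound that we know of is due to Hijazi et al. (2014), who exhibit a ball that must be approximated by $2^n$ half-spaces in a problem with $n$ binary variables. Their example is solved in two iterations once each univariate term receives its own variable. This disaggregation has become the standard remedy; see Lubin et al. (2018). It has nothing to offer here, since there is just one univariate term. Basu et al. (2017) bound the size of optimality certificates by the Helly number of the feasible set. That number is four for the integer plane, but the pairs of profits and log-probabilities of paths need not form a lattice.

Approximating the logarithm everywhere on $[1,2]$ takes $\Theta(1/\sqrt\epsilon)$ lines; see Rote (1992). One can force that many cuts by supplying a separate parallel arc for each of them. The question is whether a *small* network, without side constraints, can force them. Our main result is that it can. We construct DAGs whose size is an arbitrarily small power of the largest path profit, and in which a constant fraction of all the integers up to that profit require a cut. On these graphs the method, run to optimality, solves about as many integer programs as the DP has profit values. For chains, which model the subcontracting application, we obtain nearly matching bounds in terms of the number of stages and alternatives.

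Our main construction borrows an idea from the lower bounds for parametric shortest paths (Carstensen, 1983; Mulmuley and Shah, 2001; Gajjar and Radhakrishnan, 2019). The digits of a number are added into a node index while blocks of the graph are traversed forward and backward. Those constructions produce many vertices of a convex hull, each certified by a linear objective. We need many points on a curve that bends the opposite way, so no linear objective singles them out. The two counts can be far apart: on a chain, the number of parametric breakpoints is at most the number of arcs.

Section 2 defines the method and the quantity that we bound. Upper bounds are proved in Section 3. Section 4 contains the main construction, and Section 5 treats chains and subsets.

## 2 Problem Definition

Let $G=(V,E)$ be a DAG with $n$ nodes, source $s$ and sink $t$. Parallel arcs are allowed, as they can be subdivided. Arc $e$ has an integer profit $c_e\ge0$ and a rational probability $p_e\in(0,1]$. Unless stated otherwise, a path runs from $s$ to $t$. For a path $\pi$ write
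$$C(\pi)=\sum_{e\in\pi}c_e,\qquad P(\pi)=\prod_{e\in\pi}p_e,\qquad z(\pi)=C(\pi)P(\pi).$$
The problem is to find $z^*=\max_\pi z(\pi)$. Let $\underline C$ and $\bar C$ be the smallest and largest path profits, and assume that $\underline C\ge1$. Put $\operatorname{gap}(\pi)=\ln z^*-\ln z(\pi)$.

The tangent to the logarithm at $\tau$ takes at $C$ the value $\ln C+\varphi(C/\tau)$, where $\varphi(u)=u-1-\ln u$. From $\varphi''(u)=u^{-2}$ and $\ln u\ge1-1/u$ we obtain
$$\frac{(C-\tau)^2}{2\max\{C,\tau\}^2}\le\varphi(C/\tau)\le\frac{(C-\tau)^2}{C\tau}.\tag{1}$$
With tangents at the points of a set $T$, the master integer program has the value
$$U(T)=\max_\pi\Big\{\ln z(\pi)+\min_{\tau\in T}\varphi(C(\pi)/\tau)\Big\}\ \ge\ \ln z^*.\tag{2}$$

**Algorithm 1** Outer Approximation

**Input:** $G,c,p$ and $\epsilon\ge0$

1. Set $T\leftarrow\{\sum_{e\in E}c_e\}$.
2. Find a maximizer $\pi$ in (2).
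3. If $U(T)\le\ln z(\pi)+\epsilon$, stop. Otherwise add $C(\pi)$ to $T$ and return to step 2.

**Output:** $\pi$

This is Algorithm 3 of Goldberg and Poss (2019), stated with an absolute tolerance. Their test $\ln z(\pi)\ge(1-\gamma)U(T)$ implies $U(T)\le\ln z^*+\epsilon$ for
$$\epsilon=\frac{\gamma}{1-\gamma}\max\{0,\ln z^*\}.\tag{3}$$

Our lower bounds do not depend on how the cuts are selected. An *$\epsilon$-certificate* is a piecewise-linear function $g$, not necessarily concave or continuous, such that every path satisfies
$$\ln C(\pi)\le g(C(\pi))\qquad\text{and}\qquad g(C(\pi))+\ln P(\pi)\le\ln z^*+\epsilon.\tag{4}$$
Let $\kappa_\epsilon$ be the least number of pieces of an $\epsilon$-certificate.

When Algorithm 1 stops, the minimum of its tangents is an $\epsilon$-certificate. It therefore performs at least $\kappa_\epsilon$ iterations. The branch-and-cut implementation also generates at least $\kappa_\epsilon$ cuts, since each path is eventually discarded by a bound that follows from these cuts. The definition covers secant cuts and adaptively refined piecewise-linear relaxations as well.

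Call a path *near-optimal* if its gap is at most $1/(5\bar C^2)$. All of our lower bounds use the following lemma.

**Lemma 1.** *If the near-optimal paths have at least $K$ distinct profits, then $\kappa_\epsilon\ge K/2$ for $0\le\epsilon\le1/(4\bar C^2)$.*

*Proof.* Suppose that three of these profits, $C_1<C_2<C_3$, lie in one piece of an $\epsilon$-certificate $g$. Write $C_2=\mu C_1+(1-\mu)C_3$. By (4),
$$\ln C_2\le\mu g(C_1)+(1-\mu)g(C_3)\le\mu\ln C_1+(1-\mu)\ln C_3+\frac{9}{20\bar C^2}.$$
However, by (1) and the integrality of the profits,
$$\ln C_2-\mu\ln C_1-(1-\mu)\ln C_3=\mu\varphi(C_1/C_2)+(1-\mu)\varphi(C_3/C_2)\ge\frac1{2\bar C^2}.$$
This is a contradiction. □

## 3 Bounding the Number of Cuts from Above

Let $\pi_1,\pi_2,\dots$ be the paths found by Algorithm 1 in all iterations but the last, and let $C_j=C(\pi_j)$. In iteration $j$, the difference $U(T)-\ln z(\pi_j)$ equals $\min_{\tau\in T}\varphi(C_j/\tau)$. Hence, for $i<j$,
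$$\varphi(C_j/C_i)>\epsilon\qquad\text{and}\qquad\varphi(C_j/C_i)\ge\operatorname{gap}(\pi_j).\tag{5}$$
The first inequality gives two elementary bounds.

**Proposition 1.** *Algorithm 1 performs at most $\bar C+1$ iterations. If $0<\epsilon\le1$, it performs at most $2+\ln(\bar C/\underline C)/\sqrt\epsilon$ iterations.*

*Proof.* By (5) the integers $C_j$ are distinct. Since $\varphi(e^v)\le v^2$ for $|v|\le1$, their logarithms are more than $\sqrt\epsilon$ apart. □

These bounds make no use of the network. The next one uses the fact that two paths through a common node can exchange their ends.

**Proposition 2.** *Suppose that every path visits node $v$, and that there are $N_1$ paths from $s$ to $v$ and $N_2$ from $v$ to $t$. Then, for every $\epsilon\ge0$, Algorithm 1 performs $O((N_1+N_2)\log^2(2\bar C))$ iterations.*

*Proof.* Fix a power of two $M$, and consider the iterates with $C_j\in[M,2M)$. For each of them except the first, let $d_j$ be the distance from $C_j$ to the nearest earlier profit in this interval. Fix a power of two $\delta$, and consider the class of iterates with $d_j\in[\delta,2\delta)$. There are $O(\log^2(2\bar C))$ classes, so it suffices to show that each has $O(N_1+N_2)$ members.

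The profits in a class are at least $\delta$ apart. By (1) and (5), each member has a gap of at most $d_j^2/M^2\le\min\{1,4\delta^2/M^2\}$. Represent a member by the point $(a,b)$, where $a$ and $b$ are its profits before and after $v$.

Take two members $\pi,\pi'$ with points $(a,b)$ and $(a',b')$. Exchanging their ends preserves the product of their probabilities, and both new paths have value at most $z^*$. Therefore
$$(a+b')(a'+b)\le(a+b)(a'+b')\,e^{\operatorname{gap}(\pi)+\operatorname{gap}(\pi')}.$$
Subtract $(a+b)(a'+b')$ from both sides and use $e^u-1\le4u$ on $[0,2]$. This gives
$$(a-a')(b-b')\le128\,\delta^2.\tag{6}$$

Divide the plane into half-open squares of side $\delta$. Each square contains at most two of the points. At most $N_1$ columns and $N_2$ rows are occupied. Number the occupied columns consecutively in increasing order, and likewise the occupied rows. The difference between the column number and the row number takes fewer than $N_1+N_2$ values. If 14 occupied squares had the same difference, the outermost two would contain points with $a'-a>12\delta$ and $b'-b>12\delta$, contrary to (6). So the class has at most $26(N_1+N_2)$ members. □

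## 4 Small DAGs that Require Many Cuts

We now show that Proposition 1 is tight even for very small graphs. Throughout this section $k\ge1$ is a fixed integer, and the constants in $O(\cdot)$ depend only on $k$.

A path will choose $k$ digits of its profit in base $N$. To be near-optimal, its log-probability must cancel the logarithm of that profit, which involves products of the digits. A layer of the graph is too narrow to remember them all. We therefore let the path choose every digit many times, and recover the products from linear combinations of the digits. The main task is to show that a path gains nothing by making conflicting choices.

**Labelings of a grid.** Let $D=2k+2$ and $\Gamma=\{0,\dots,D\}^k$. List $\Gamma$ in snake order. That is, take $D+1$ copies of the list for $k-1$ coordinates, alternately forward and reversed, and give them the last coordinates $0,\dots,D$.

A *step* $\sigma$ is a pair of consecutive points. It has the form $\{u_\sigma,u_\sigma+\mathbf e_j\}$ for a unit vector $\mathbf e_j$, and we call $j$ its *level*. Let $S_j$ be the set of steps of level $j$, and let $L=|\Gamma|-1$ be the total number of steps. By construction,
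$$\text{points that agree in coordinates }j+1,\dots,k\text{ are connected by steps of level at most }j.\tag{7}$$

Let $0<\theta\le1/(2L)$ be a constant to be fixed in Lemma 3; the constants in $O(\cdot)$ do not depend on it. For a large integer $N$, put $Q=\lfloor\theta N\rfloor$ and $w_j=N^{-j-1}$ for $j=1,\dots,k$. Then
$$w_1Q\le\theta/N,\qquad w_1Q^2\le\theta^2,\qquad w_iQ\le\theta w_j\quad\text{for }i>j.\tag{8}$$

A *labeling* is a map $r:\Gamma\to\{0,\dots,Q\}$. Its slope on $\sigma\in S_j$ is $d_\sigma=r(u_\sigma+\mathbf e_j)-r(u_\sigma)$. Fix one step $\sigma_j$ in each $S_j$, and call $y_j=d_{\sigma_j}$ the $j$th *digit* of $r$. The labeling is *consistent* if $d_\sigma=y_j$ for all $j$ and all $\sigma\in S_j$.

Give $\sigma_j$ the weight $\lambda_{\sigma_j}=|S_j|$, and give all other steps the weight $\lambda_\sigma=-1$. The weights of each level then sum to one. Define
$$x(r)=\sum_{j=1}^k\sum_{\sigma\in S_j}\lambda_\sigma w_jd_\sigma,\qquad X_j=\sum_{i\le j}w_iy_i.$$
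Both quantities are at most $2Lw_1Q\le1/N$ in absolute value. If $r$ is consistent, then $x(r)=X_k$.

For $\alpha\in\mathbb Z_+^k$ write $y^\alpha=\prod_iy_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. Let $\Gamma(u,\alpha)$ be the set of grid points that agree with $u$ outside the support of $\alpha$. The next lemma expresses a product of digits as a sum of functions of single labels.

**Lemma 2.** *Let $u\in\Gamma$, $b\in\{0,1\}$ and $1\le b+|\alpha|\le D$. There are coefficients $\omega_v=O(1)$, independent of $r$, such that the function*
$$\Phi^b_{u,\alpha}(r)=\sum_{v\in\Gamma(u,\alpha)}\omega_v\,r(v)^{b+|\alpha|}$$
*satisfies*
$$\Phi^b_{u,\alpha}(r)=r(u)^by^\alpha+O(\Delta Q^{b+|\alpha|-1})\tag{9}$$
*whenever $|r(v)-r(u)-(v-u)\cdot y|\le\Delta$ for all $v\in\Gamma(u,\alpha)$. In particular, there is no error when $\Delta=0$.*

*Proof.* Regard $F(\xi)=(r(u)+\xi\cdot y)^{b+|\alpha|}$ as a polynomial in the variables $\xi_i$ with $\alpha_i>0$. Its coefficient of $\xi^\alpha$ is a positive multinomial coefficient times $r(u)^by^\alpha$. The points $v-u$, for $v\in\Gamma(u,\alpha)$, form a product grid with $D+1$ values for each variable. Lagrange interpolation therefore gives $r(u)^by^\alpha=\sum_v\omega_vF(v-u)$, where $\omega_v$ depends only on $k,u,v,b$ and $\alpha$.

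The numbers $r(v)$ and $r(u)+(v-u)\cdot y$ are $O(Q)$ and differ by at most $\Delta$. Replacing $F(v-u)$ by $r(v)^{b+|\alpha|}$ thus causes the error in (9). □

**The loss of a labeling.** Let $h(x)=\sum_{i=0}^Dh_ix^i$ be a polynomial with
$$|h_i|\le1\ \text{ for all }i,\qquad h_2\le-1/8.\tag{10}$$
It will be a Taylor polynomial of the logarithm. Expanding $h$ at $X_{j-1}$ gives
$$h(X_j)-h(X_{j-1})=w_jy_jh'(X_{j-1})+h_2w_j^2y_j^2+R_j.\tag{11}$$
Here $R_j=\sum_\alpha B_{j,\alpha}w^\alpha y^\alpha$ with $B_{j,\alpha}=O(1)$. The sum runs over the $\alpha$ that are supported in $[j]=\{1,\dots,j\}$ and have $\alpha_j\ge2$ and $3\le|\alpha|\le D$. Similarly,
$$h'(X_j)=\sum_{\operatorname{supp}\alpha\subseteq[j]}A_\alpha w^\alpha y^\alpha,$$
where $|\alpha|\le D-1$ and the coefficients $A_\alpha=O(1)$ do not depend on $j$.

Lemma 2 supplies substitutes for $d_\sigma h'(X_{j-1})$, where $\sigma\in S_j$, and for $R_j$. They are
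$$H_\sigma=\sum_{\operatorname{supp}\alpha\subseteq[j-1]}A_\alpha w^\alpha\big(\Phi^1_{u_\sigma+\mathbf e_j,\alpha}-\Phi^1_{u_\sigma,\alpha}\big),\qquad\hat R_j=\sum_\alpha B_{j,\alpha}w^\alpha\Phi^0_{0,\alpha}.$$
The *loss* of $r$ is
$$\ell(r)=h_0+\sum_{j=1}^k\ell_j,\qquad\text{where}\quad\ell_j=\sum_{\sigma\in S_j}\lambda_\sigma\big(w_jH_\sigma+h_2w_j^2d_\sigma^2\big)+\hat R_j.\tag{12}$$
The following lemma shows that conflicting choices never pay.

**Lemma 3.** *There is a $\theta>0$, depending only on $k$, such that $\ell(r)\ge h(x(r))$ for every $h$ satisfying (10) and every labeling $r$. Equality holds if $r$ is consistent.*

*Proof.* If $r$ is consistent, then $r(v)-r(u)=(v-u)\cdot y$ for all $u,v$. So (9) is exact, $\ell_j$ equals (11), and the sum telescopes to $h(X_k)=h(x(r))$.

Otherwise, let $j$ be the least level for which $\Delta=\max_{\sigma\in S_j}|d_\sigma-y_j|$ is positive. Then $\Delta\ge1$. By (7), equation (9) is exact when $\alpha$ is supported in $[j-1]$. When $\alpha$ is supported in $[j]$, Lemma 2 applies with $L\Delta$ in place of $\Delta$, so (9) holds as written. We consider three groups of levels.

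*Levels $i<j$.* All substitutes are exact, and therefore
$$h_0+\sum_{i<j}\ell_i=h(X_{j-1}).\tag{13}$$

*Level $j$.* Here $H_\sigma=d_\sigma h'(X_{j-1})$ exactly. By (8), every $\alpha$ that occurs in $R_j$ satisfies
$$w^\alpha Q^{|\alpha|-1}\le w_j^2\,(w_1Q^2)(w_1Q)^{|\alpha|-3}\le\theta w_j^2.$$
Hence $\hat R_j=R_j+O(\theta\Delta w_j^2)$.

For $\sigma\in S_j$ put $\xi_\sigma=d_\sigma-y_j$, and let $\Xi=\sum_{\sigma\in S_j}\lambda_\sigma\xi_\sigma=O(\Delta)$. Since $\xi_{\sigma_j}=0$ and all other weights equal $-1$,
$$\sum_{\sigma\in S_j}\lambda_\sigma d_\sigma=y_j+\Xi,\qquad\sum_{\sigma\in S_j}\lambda_\sigma d_\sigma^2=y_j^2+2y_j\Xi-\sum_{\sigma\in S_j}\xi_\sigma^2.$$
Between $X_{j-1}$ and $X_j$ we have $h''=2h_2+O(w_1Q)$. The mean value theorem and (8) give
$$h'(X_{j-1})+2h_2w_jy_j=h'(X_j)+O(w_jw_1Q^2)=h'(X_j)+O(\theta w_j).$$
Substituting these expressions in (12) and using (11), we obtain
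$$\ell_j=h(X_j)-h(X_{j-1})+h'(X_j)w_j\Xi+|h_2|w_j^2\sum_{\sigma\in S_j}\xi_\sigma^2+O(\theta\Delta w_j^2).\tag{14}$$

*Levels $i>j$.* The terms $h_2w_i^2d_\sigma^2$ and $\hat R_i$ are $O(w_i^2Q^2)=O(\theta w_j^2)$. For $\sigma\in S_i$, the terms of $H_\sigma$ are of three kinds.

- If $\alpha$ is supported in $[j-1]$, the term equals $A_\alpha w^\alpha d_\sigma y^\alpha$.
- If $\alpha$ is supported in $[j]$ and $\alpha_j>0$, it has this value up to an error of $O(w^\alpha\Delta Q^{|\alpha|})=O(w_jQ\Delta)$.
- If $\alpha_l>0$ for some $l>j$, the entire term is $O(w^\alpha Q^{|\alpha|+1})=O(w_lQ^2)=O(w_jQ)$.

Thus $H_\sigma=d_\sigma h'(X_j)+O(w_jQ\Delta)$. Since $w_iQ\le\theta w_j$,
$$\ell_i=h'(X_j)\sum_{\sigma\in S_i}\lambda_\sigma w_id_\sigma+O(\theta\Delta w_j^2).\tag{15}$$

Now add (13), (14) and (15) for all $i>j$. The multipliers of $h'(X_j)$ sum to $x(r)-X_j$, so
$$\ell(r)=h(X_j)+h'(X_j)\big(x(r)-X_j\big)+w_j^2\Big(|h_2|\sum_{\sigma\in S_j}\xi_\sigma^2+O(\theta\Delta)\Big).$$
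We have $|h_2|\sum_\sigma\xi_\sigma^2\ge\Delta^2/8\ge\Delta/8$, so the last term is positive when $\theta$ is small. For small $\theta$ we also have $h''=2h_2+O(\theta)<0$ between $X_j$ and $x(r)$. The first two terms, which form the tangent of $h$ at $X_j$, then sum to at least $h(x(r))$. □

It remains to turn labelings into paths. This yields our main result.

**Proposition 3.** *For every $k\ge1$ there is a $\beta>0$ with the following property. For all sufficiently large $N$ and $M=N^{k+1}$, there is a layered DAG with $O(1)$ layers, $O(N^2)$ nodes and $O(\log N)$-bit data, whose path profits all lie in $[M/2,2M]$, such that*
$$\kappa_\epsilon\ge\beta M\qquad\text{for }0\le\epsilon\le\frac1{16M^2}.$$

*Proof.* The graph has one block for each $a\in\{N,\dots,2N-1\}$. A block has one layer of nodes $0,\dots,Q$ for each point of $\Gamma$, in snake order, and all arcs between consecutive layers. Join $s$ to every node of the first layer, and every node of the last layer to $t$. The paths through a block correspond to the labelings, and each has $L+2$ arcs.

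*Profits.* An arc between the two layers of a step $\sigma\in S_j$ determines $d_\sigma$. Give it the profit $N^k+\lambda_\sigma N^{k-j}d_\sigma$, which is a nonnegative integer because $LQ\le N$. Arcs from $s$ into block $a$ have profit $(a-L)N^k$, and arcs into $t$ have profit zero. The path of labeling $r$ in block $a$ then has profit
$$M\big(a/N+x(r)\big)\in[M/2,2M].$$

*Probabilities.* In block $a$, let $h$ be the Taylor polynomial of degree $D$ of $\ln(a/N+x)$ at $x=0$. It satisfies (10). Its error for $|x|\le1/N$ is at most $N^{-D-1}=1/(NM^2)$.

Written out, the loss (12) is a sum of $O(1)$ terms. Each depends on at most two labels, which are then consecutive, and each is $O(1)$ by (8). Hence there are arc values $\ell_e$ whose sum along a path is its loss, with $|\ell_e|\le B$ for a constant $B$ common to all blocks. Let $p_e$ be $\exp(-\ell_e-B)$, rounded down to $O(\log N)$ bits so that $\ln P(\pi)$ changes by at most $1/(NM^2)$ on every path. Then
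$$\Big|\ln z(\pi)-\big(\ln M-(L+2)B\big)-\big(h(x(r))-\ell(r)\big)\Big|\le\frac2{NM^2}.$$
By Lemma 3, the path of a consistent labeling has a gap of at most $4/(NM^2)$. It is therefore near-optimal when $N\ge80$.

*Counting.* Every integer vector $y$ with $0\le y_j\le Q/(kD)$ defines a consistent labeling $r(u)=u\cdot y$. Its profit in block $a$ is $aN^k+\sum_jy_jN^{k-j}$. These profits are distinct, since $y_j<N$. Their number is at least $N(\theta N/(kD))^k=(\theta/(kD))^kM$, and Lemma 1 completes the proof. □

**Corollary 1.** *Fix $\eta>0$. For every sufficiently small $\epsilon>0$ there is a DAG with $n\le\bar C^\eta$, $\bar C/\underline C\le4$ and $\bar C=\Theta(1/\sqrt\epsilon)$ on which*
$$\kappa_0\ge\kappa_\epsilon=\Omega(\bar C)=\Omega(1/\sqrt\epsilon).$$
*The constants depend only on $\eta$.*

*Proof.* Apply Proposition 3 with $k+1>2/\eta$ and $N=\lfloor(16\epsilon)^{-1/(2k+2)}\rfloor$. □

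**Discussion.** Since $\eta$ is arbitrary, neither the exponent of $\bar C$ nor that of $1/\epsilon$ in Proposition 1 can be lowered. This remains so if the cuts are chosen optimally and a factor polynomial in the input length is allowed.

The result also applies to the original stopping test. Multiplying the probabilities of all arcs that leave $s$ by a common factor preserves $\kappa_\epsilon$, so we may arrange that $1\le\ln z^*\le2$. By (3), the algorithm of Goldberg and Poss then needs $\Omega(1/\sqrt\gamma)$ iterations.

## 5 Chains and Subsets

A *chain* with $k$ stages has the nodes $s=0,1,\dots,k=t$, and its stage $i$ consists of parallel arcs from $i-1$ to $i$. If each stage has at most $q$ arcs, then Proposition 2, applied to the middle node, bounds the number of iterations by
$$O\big(q^{\lceil k/2\rceil}\log^2(2\bar C)\big).\tag{16}$$

The nodes of a chain store no information, so Section 4 does not apply. We use larger profits instead. The next lemma combines the classical aggregation of integer equations (Bradley, 1971) with the hardness reduction of Goldberg and Rudolf (2017), in which log-probabilities are proportional to profits. We add a second-order term to those log-probabilities.

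**Lemma 4.** *Suppose that each arc of a chain carries integers $x_e,y_e,f_{1e},\dots,f_{\nu e}$, where $\nu\ge1$. Suppose that their sums $x,y,f_1,\dots,f_\nu$ along any path are at most an integer $W\ge2$ in absolute value. Call a path valid if $f_1=\dots=f_\nu=0$. Assume that $y\le x^2$ on all valid paths, and that the valid paths with $y=x^2$ have at least $K$ distinct values of $x$. Then there are profits and probabilities with $\bar C=W^{O(\nu)}$ for which the near-optimal paths have at least $K$ distinct profits.*

*Proof.* Let $B=4W$ and $a_e=x_e+\sum_iB^if_{ie}$. Write $a$ for the sum of the $a_e$ along a path, so that $|a|\le A=B^{\nu+1}$. On a valid path $a=x$. On any other path, let $i$ be the largest index with $f_i\ne0$. Then $|a|\ge B^i-2WB^{i-1}\ge2W$. Thus $y\le a^2$ on every path, with equality for at least $K$ values of $a$.

Let $M=100A^3$. To obtain the profits, subtract from each $a_e$ the minimum over its stage, and then add the constant $M+\min_\pi a(\pi)$ to all arcs of the first stage. The profits are nonnegative integers, and $C(\pi)=M+a\le2M$.

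To obtain $\ln p_e$, subtract from $-a_e/M+y_e/(2M^2)$ the maximum of this expression over the stage. Round the probabilities down to rationals, changing each $\ln P(\pi)$ by at most $1/(100M^2)$. Since $|\ln(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$, there is a constant $Z$ such that every path satisfies
$$\Big|\ln z(\pi)-Z+\frac{a^2-y}{2M^2}\Big|\le\frac{A^3}{M^3}+\frac1{100M^2}=\frac1{50M^2}.$$
Paths with $y=a^2$ therefore have a gap of at most $1/(25M^2)\le1/(5\bar C^2)$. □

We first show that the exponent in (16) is correct for even $k$.

**Proposition 4.** *Suppose that $[q/2,q]$ contains at least $k$ primes, as it does for fixed $k$ and large $q$. Then there is a chain with $k$ stages, at most $q$ arcs per stage and $\bar C=q^{O(k)}$ such that*
$$\kappa_\epsilon\ge\frac{(q/2)^{k/2}}{6k^3}\qquad\text{for }0\le\epsilon\le\frac1{4\bar C^2}.$$

*Proof.* Let $q_1,\dots,q_k$ be such primes and let $\Pi$ be their product. Write $[\rho]_i$ for the integer in $[0,\Pi)$ that is congruent to $\rho$ modulo $q_i$ and to zero modulo the other primes. Stage $i$ has an arc $e$ for each residue $\rho$ modulo $q_i$, with
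$$x'_e=[\rho]_i,\qquad y'_e=[\rho^2]_i,\qquad f'_e=\lceil2ky'_e/\Pi\rceil.$$
The sums along any path satisfy
$$y'\equiv(x')^2\pmod\Pi,\qquad 2ky'/\Pi\le f'<2ky'/\Pi+k.\tag{17}$$

For an integer $0\le\xi<\sqrt{\Pi/2}$, consider the path that selects the residues of $\xi$. It has $x'=\xi+b\Pi$ and $y'=\xi^2+b'\Pi$ with $b,b'\in\{0,\dots,k-1\}$. By (17), $2kb'\le f'<2k(b'+1)$. So $f'$ determines $b'$, and the triple $(b,b',f')$ takes at most $2k^3$ values as $\xi$ varies.

Let $(b,b',F)$ be the most frequent triple. Subtract $b\Pi$, $b'\Pi$ and $F$, respectively, from the three numbers on each arc of the first stage. Call the new path sums $x,y,f_1$. At least $\sqrt{\Pi/2}/(2k^3)$ values of $\xi$ now give valid paths with $x=\xi$ and $y=\xi^2$.

Every valid path has $y'\le\Pi F/(2k)<(b'+1)\Pi$, and hence $y<\Pi$. So $x^2-y$ is a multiple of $\Pi$ that exceeds $-\Pi$, which means that $y\le x^2$. Apply Lemma 4 with $\nu=1$ and $W=k\Pi$, and then Lemma 1. □

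Two alternatives per stage already force an almost exponential number of cuts. Below, $\log^*$ denotes the iterated logarithm. The proof applies multiplication by residues (Knuth, 1997, Section 4.3.2) recursively.

**Proposition 5.** *For all sufficiently large $k$ there is a chain with $k$ stages, two arcs per stage and data of $k^{O(1)}$ bits such that*
$$\kappa_\epsilon\ge2^{k/2^{O(\log^*k)}}\qquad\text{for }0\le\epsilon\le\frac1{4\bar C^2}.$$

*Proof.* A *$b$-bit squaring system* is a set of integer linear equations in binary variables with the following properties. The variables include the bits $x^{(j)}$ of a $b$-bit number $x$ and the bits $y^{(j)}$ of a $2b$-bit number $y$. Every solution has $y=x^2$, and every $x\in\{0,\dots,2^b-1\}$ occurs in a solution.

We construct such systems recursively, and write $\operatorname{size}(b)$ for the number of variables plus the number of equations. For $b$ below a large constant, use one indicator variable for each value of $x$.

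For larger $b$, let $l=\lceil2\log_2b\rceil$ and choose $J=\lceil2b/(l-1)\rceil$ primes between $2^{l-1}$ and $2^l$. They exist by the prime number theorem. For each chosen prime $q$, introduce an $l$-bit squaring system with numbers $x_q,y_q$, three further $l$-bit numbers $u_q,v_q,v'_q$, and the equations
$$\sum_j(2^j\bmod q)\,x^{(j)}=x_q+qu_q,\qquad\sum_j(2^j\bmod q)\,y^{(j)}=y_q+q(v_q-v'_q).$$

In any solution $y\equiv y_q=x_q^2\equiv x^2\pmod q$. The product of the primes is at least $2^{2b}$, so $y=x^2$. Conversely, given $x$, take $y=x^2$ and $x_q=x\bmod q$. The equations can then be satisfied with $u_q\le b$, $v_q<2b$ and $v'_q<q$, all of which fit in $l$ bits.

For large $b$ we have $Jl\le3b$. From $\operatorname{size}(b)\le3b+J(\operatorname{size}(l)+3l+2)$ it follows that
$$\frac{\operatorname{size}(b)}b\le3\,\frac{\operatorname{size}(l)}l+18.$$
The recursion has depth $O(\log^*b)$, so $\operatorname{size}(b)\le b\,2^{O(\log^*b)}$.

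Choose $b=k/2^{O(\log^*k)}$ with $\operatorname{size}(b)\le k$, and add unused variables until there are $k$. Make each variable a stage, with one arc for each of its values. Let $f_1,\dots,f_\nu$ be the residuals of the equations, with their constant terms placed in the first stage. Lemma 4 applies with $K=2^b$, $\nu\le k$ and $W=2^{O(k)}$, and Lemma 1 gives the bound. □

**Discussion.** Proposition 5 carries over to the all-or-nothing subset problem. In the proof of Lemma 4, an arc with a smaller $a_e$ has a larger probability within its stage, because $M>W$. Apart from the constant added to the first stage, every stage therefore has an arc of profit zero and probability one. The other arc of the stage can be read as an item. Move the constant to one more item of probability one, which it never hurts to select. The resulting instance has $k+1$ items and the same $z^*$ and $\bar C$, and it retains all the near-optimal solutions. Lemma 1 applies to its subsets of positive profit.

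## 6 Conclusion

We determined the worst-case number of objective cuts for all-or-nothing paths, up to constant factors, in terms of the largest path profit and, for a bounded profit range, in terms of the tolerance. The elementary upper bounds are attained by DAGs whose size is an arbitrarily small power of the number of cuts. For solving chains with a fixed even number $k$ of stages and $q$ alternatives exactly, the worst case is $q^{k/2}$ up to a factor of $O(\log^2\bar C)$.

These results are asymptotic and agree with the experiments of Goldberg and Poss. At a fixed tolerance, Proposition 1 bounds the number of cuts independently of the scale of the profits. Our lower bounds concern relaxations that replace the logarithm by a piecewise-linear function of the total profit. They do not cover cuts that treat the arcs individually, nor the size of extended formulations that encode many pieces with few constraints.

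Two questions remain open. We do not know whether the factor $2^{O(\log^*k)}$ in Proposition 5 can be removed, or whether Corollary 1 holds for chains with at most $\bar C^\eta$ arcs.

## References

Amitabh Basu, Michele Conforti, Gérard Cornuéjols, Robert Weismantel, and Stefan Weltge. Optimality certificates for convex minimization and Helly numbers. *Operations Research Letters*, 45:671–674, 2017.

Gordon H. Bradley. Transformation of integer programs to knapsack problems. *Discrete Mathematics*, 1:29–45, 1971.

Patricia J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

Marco A. Duran and Ignacio E. Grossmann. An outer-approximation algorithm for a class of mixed-integer nonlinear programs. *Mathematical Programming*, 36:307–339, 1986.

Kshitij Gajjar and Jaikumar Radhakrishnan. Parametric shortest paths in planar graphs. In *Proceedings of FOCS*, 2019. arXiv:1811.05115.

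Noam Goldberg and Michael Poss. Maximum probabilistic all-or-nothing paths. Manuscript of December 17, 2019.

Noam Goldberg and Gabor Rudolf. On the complexity and approximation of the maximum expected value all-or-nothing subset. arXiv:1706.07406, 2017.

Hassan Hijazi, Pierre Bonami, and Adam Ouorou. An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS Journal on Computing*, 26:31–44, 2014.

Donald E. Knuth. *The Art of Computer Programming, Volume 2: Seminumerical Algorithms*. Addison-Wesley, third edition, 1997.

Miles Lubin, Emre Yamangil, Russell Bent, and Juan Pablo Vielma. Polyhedral approximation in mixed-integer convex optimization. *Mathematical Programming*, 172:139–168, 2018.

Ketan Mulmuley and Pradyut Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63:253–267, 2001.

Günter Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.

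Tapio Westerlund and Frank Pettersson. An extended cutting plane method for solving convex MINLP problems. *Computers & Chemical Engineering*, 19:S131–S136, 1995.
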